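# A Short Proof of the Performance Theorem for Online Fractional Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider Neely's online algorithm for minimizing a ratio of time averages in a Markov decision system with variable frame lengths. Its performance theorem concerns a modified system in which the state is a decision variable. It assumes i.i.d. events, bounded penalties and frame sizes, and the existence of an optimal stationary policy. The original proof takes its probability 1 conclusions from a separate theorem on queue stability. We show that they follow in three lines from the performance theorem's own bound on expected queue size. This gives a self-contained proof with no subsequences, tail estimates, or martingales. The original constants are retained, except for one that we show must be corrected when the optimal ratio is negative.**

***Index Terms*— Lyapunov optimization, rate stability, virtual queues, Markov decision problems**

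## I. Introduction

We study the system of Neely [1]. Time is divided into frames $r\in\{0,1,2,\ldots\}$. On frame $r$ the system is in a state $k[r]\in\{1,\ldots,K\}$, an event $\omega[r]$ is revealed, and a controller selects an action $\alpha[r]\in\mathcal A(k[r],\omega[r])$. These determine:

1) A frame size $T[r]=\hat T(k[r],\omega[r],\alpha[r])$.
2) A probability $\hat P_{k[r],j}(\omega[r],\alpha[r])$ of moving to each state $j$.
3) Penalties $y_l[r]=\hat y_l(k[r],\omega[r],\alpha[r])$ for $l\in\{0,\ldots,L\}$.

The events are i.i.d. and control is causal, so $\omega[r]$ is independent of everything that precedes it. Write $\overline T[R]=\frac1R\sum_{r=0}^{R-1}\mathbb E[T[r]]$, and likewise for other processes. The aim is to make $\overline y_0[R]/\overline T[R]$ small in the long run, while holding $\overline y_l[R]/\overline T[R]$ to at most a given $c_l$ for each $l\ge1$.

The main result of [1], Theorem 1 there, has three parts: a bound on the objective, stability of certain virtual queues, and satisfaction of the constraints. The last two are asserted both in expectation and with probability 1.

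### A. The Simplification

The statements in expectation come from comparing the algorithm with a stationary policy. We keep this step from [1], and write it as one vector inequality.

The difficulty lies in the probability 1 statements. The comparison gives $\mathbb E\|\boldsymbol Q[R]/R\|^2=O(1/R)$ for the queue vector $\boldsymbol Q[R]$, and this bound is not summable. At this point [1] invokes the rate stability theorem of [3].

We replace that theorem by an elementary observation. A nonnegative sequence that starts at zero and rises by at most $d$ per step satisfies
$$X[R]^2\le 2d\,(X[1]+\cdots+X[R]).$$
The right-hand side is increasing in $R$, and one series with finite mean controls it for all $R$ at once (Lemma 1). No result of [1] or [3] is assumed. We also supply the proofs of the drift bound and the balance equations, which [1] omits.

### B. Prior Work on Probability 1 Convergence

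The drift-plus-penalty ratio method is presented in [2]. Theorem 3 of [3] derives rate stability from a bounded quadratic drift and bounded second moments of the queue changes (see also [4]). Later work in [5][6] develops different algorithms for related Markov and renewal problems.

The classical elementary route to such a conclusion is Rajchman's method [7, Theorem 5.1.2]. It has two stages: prove convergence along a sparse sequence of times, and then control the gaps between those times. Lemma 1 needs neither stage.

We claim no novelty for the statement of Lemma 1. The idea of deducing a strong law from one series with finite mean, by a deterministic argument on each sample path, appears in Davenport, Erdős and LeVeque [8], Lyons [9], and Walk [10]. Cohen and Lin [11] obtain almost sure rates from the growth of norms of partial sums. Our contribution is the short telescoping argument and its use in the proof of the theorem of [1].

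## II. The Fractional Program

### A. Stationary Policies

A $(k,\omega)$-*only policy* draws its action, with fresh randomness, from a distribution determined by the current state and event. Averaging $\hat P_{ij}$ over the event and the action taken in state $i$ gives its transition matrix $P^*$. Let $\boldsymbol\pi^*$ be a probability vector with $\boldsymbol\pi^*=\boldsymbol\pi^*P^*$. Let $y_l^*,T^*$ be the penalties and frame size under the policy when the state is drawn from $\boldsymbol\pi^*$, independently of the event.

Let $\theta$, called $ratio^{opt}$ in [1], be the infimum of $\mathbb E[y_0^*]/\mathbb E[T^*]$ over all such policies and vectors with $\mathbb E[y_l^*]\le c_l\mathbb E[T^*]$ for $1\le l\le L$.

*Assumption 1:* The infimum is attained. That is, some $(k,\omega)$-only policy and probability vector $\boldsymbol\pi^*$ satisfy
$$\boldsymbol\pi^*=\boldsymbol\pi^*P^*,\qquad \mathbb E[y_0^*]=\theta\,\mathbb E[T^*],\qquad \mathbb E[y_l^*]\le c_l\,\mathbb E[T^*]\quad(1\le l\le L).\tag{1}$$

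### B. Boundedness Assumptions

As in [1], we assume throughout that there are finite constants with
$$y_l^{min}\le\hat y_l\le y_l^{max},\qquad 0<T^{min}\le\hat T\le T^{max}.$$

## III. Online Learning

This section treats the modified system of [1], in which the controller chooses $k[r]$ before seeing $\omega[r]$. The Markov dynamics are replaced by the requirement that the flows
$$q_{ij}[r]=1_{\{k[r]=i\}}\hat P_{ij}(\omega[r],\alpha[r])$$
balance on average at every state.

### A. Virtual Queues

Collect the constraint violations on frame $r$ in a vector $\boldsymbol x[r]\in\mathbb R^{L+K}$:
$$\begin{aligned}
x_l[r]&=y_l[r]-c_lT[r] &&(1\le l\le L),\\
x_{L+k}[r]&=\sum_{j=1}^K(q_{kj}[r]-q_{jk}[r])=1_{\{k[r]=k\}}-\hat P_{k[r],k}(\omega[r],\alpha[r]) &&(1\le k\le K).
\end{aligned}$$
By boundedness, there is a constant $d$ with $\|\boldsymbol x[r]\|\le d$ always, where the norm is Euclidean. The queue vector $\boldsymbol Q[r]=(Z_1[r],\ldots,Z_L[r],H_1[r],\ldots,H_K[r])$ starts at $\boldsymbol 0$ and evolves by
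$$Z_l[r+1]=\max\{Z_l[r]+x_l[r],0\},\qquad H_k[r+1]=H_k[r]+x_{L+k}[r].\tag{2}$$
Replacing a coordinate by zero cannot increase the norm, so
$$\|\boldsymbol Q[r+1]\|\le\|\boldsymbol Q[r]+\boldsymbol x[r]\|\le\|\boldsymbol Q[r]\|+d.\tag{3}$$
In particular, $\|\boldsymbol Q[r]\|\le dr$, so the queues have finite moments.

*Lemma 1:* Let $X[r]$ be nonnegative random variables with $X[0]=0$. Suppose there are constants $a,d\ge0$ such that $X[r]\le X[r-1]+d$ and $\mathbb E[X[r]]\le a\sqrt r$ for all $r\ge1$. Then $X[R]/R\to0$ with probability 1.

*Proof:* We have $X[r]^2-X[r-1]^2\le 2X[r](X[r]-X[r-1])\le 2dX[r]$. Summing gives
$$X[R]^2\le 2d\sum_{r=1}^RX[r]\le 2dR^{7/4}S,\qquad\text{where } S=\sum_{r=1}^\infty\frac{X[r]}{r^{7/4}}.\tag{4}$$
Since $\mathbb E[S]\le a\sum_{r\ge1} r^{-5/4}<\infty$, with probability 1 we have $S<\infty$, and then $(X[R]/R)^2\le 2dSR^{-1/4}\to0$. □

### B. The Drift-Plus-Penalty Ratio and Algorithm 1

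Let $\Delta[r]=\frac12\|\boldsymbol Q[r+1]\|^2-\frac12\|\boldsymbol Q[r]\|^2$, and write $\mathbb E_r$ for expectation conditional on $\boldsymbol Q[r]$. Squaring the first inequality in (3) gives the drift bound
$$\Delta[r]\le d^2/2+\boldsymbol Q[r]\cdot\boldsymbol x[r].\tag{5}$$

Fix $V\ge0$. On each frame, Algorithm 1 of [1] chooses a state, and a rule for responding to $\omega[r]$, so as to minimize
$$\frac{\mathbb E_r[Vy_0[r]+\boldsymbol Q[r]\cdot\boldsymbol x[r]]}{\mathbb E_r[T[r]]}.\tag{6}$$
Inexact minimization is allowed. Given constants $B,C\ge0$, an algorithm is a *$C$-additive approximation* if on every frame
$$\frac{\mathbb E_r[\Delta[r]+Vy_0[r]]}{\mathbb E_r[T[r]]}\le\frac{B+C}{\mathbb E_r[T[r]]}+\frac{\mathbb E_r[Vy_0^*[r]+\boldsymbol Q[r]\cdot\boldsymbol x^*[r]]}{\mathbb E_r[T^*[r]]}.\tag{7}$$
Here the stars refer to any alternative decision, possibly randomized, whose state is chosen without seeing $\omega[r]$. This is condition (18) of [1] in vector form.

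By (5), exact minimization satisfies (7) with $B=d^2/2$ and $C=0$. (Randomizing the state cannot improve on the best fixed state, since it makes (6) a weighted average of the ratios for fixed states.) The theorem below holds for any $B,C\ge0$ for which (7) holds.

### C. Performance Theorem for Algorithm 1

Define
$$F=B+C+V\left(\max\{\theta T^{min},\theta T^{max}\}-y_0^{min}\right).$$

*Theorem 1:* In the i.i.d. and bounded model above, let Assumption 1 hold, let $\boldsymbol Q[0]=\boldsymbol 0$ and $V\ge0$, and let the algorithm satisfy (7) on every frame.

(a) If $V>0$, then for every $R\ge1$,
$$\frac{\overline y_0[R]}{\overline T[R]}\le\theta+\frac{B+C}{VT^{min}}.$$

(b) With probability 1, $Z_l[R]/R\to0$ and $H_k[R]/R\to0$ for all $l,k$. Moreover, for every $R\ge1$,
$$\frac{\mathbb E\|\boldsymbol Q[R]\|}{R}\le\sqrt{\frac{2F}{R}}.\tag{8}$$

(c) For $1\le l\le L$ and $1\le k\le K$,
$$\limsup_{R\to\infty}\frac{\overline y_l[R]}{\overline T[R]}\le c_l,\qquad\lim_{R\to\infty}\sum_{j=1}^K\left(\overline q_{kj}[R]-\overline q_{jk}[R]\right)=0.$$
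Both relations also hold with probability 1 for the sample path averages.

For $V=0$ the bound in (a) is vacuous. For $\theta\ge0$ the constant in (8) is exactly that of [1]. For $\theta<0$ the constant printed in [1] can fail, as Section III-D shows.

*Proof:* (Part (a)) In (7), take the alternative decision that draws a fresh state from $\boldsymbol\pi^*$ and then follows the policy of Assumption 1. Its outcome is independent of $\boldsymbol Q[r]$. By (1),
$$\mathbb E_r[x_l^*[r]]\le0\quad(1\le l\le L),\qquad \mathbb E_r[x^*_{L+k}[r]]=\pi_k^*-(\boldsymbol\pi^*P^*)_k=0\quad(1\le k\le K).$$
Since $Z_l[r]\ge0$, the last fraction in (7) is at most $V\theta$. Multiply (7) by $\mathbb E_r[T[r]]$, take expectations, and average over $0\le r<R$:
$$\frac{\mathbb E\|\boldsymbol Q[R]\|^2}{2R}\le B+C+V\left(\theta\,\overline T[R]-\overline y_0[R]\right).\tag{9}$$
The left-hand side is nonnegative. Dividing by $V\overline T[R]\ge VT^{min}$ proves (a). □

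*Proof:* (Part (b)) The right-hand side of (9) is at most $F$. Hence $\mathbb E\|\boldsymbol Q[R]\|\le(\mathbb E\|\boldsymbol Q[R]\|^2)^{1/2}\le\sqrt{2FR}$, which is (8). By this and (3), Lemma 1 applies to $X[r]=\|\boldsymbol Q[r]\|$. □

*Proof:* (Part (c)) Summing (2) over $0\le r<R$ gives
$$\sum_{r<R}(y_l[r]-c_lT[r])\le Z_l[R],\qquad\sum_{r<R}\sum_{j=1}^K(q_{kj}[r]-q_{jk}[r])=H_k[R].\tag{10}$$
Divide the first relation by $\sum_{r<R}T[r]\ge RT^{min}$ and the second by $R$. By (b), the right-hand sides tend to zero with probability 1, which proves the sample path claims. For the expected averages, take expectations in (10), divide by $R\overline T[R]$ and $R$ respectively, and use (8). □

This completes the proof of Theorem 1. Nothing below is needed for it.

### D. An Example with a Negative Optimal Ratio

Inequality (22) of [1] is (8) with $\theta T^{max}$ in place of the maximum in $F$. To see that the change is necessary, take $K=L=1$, $c_1=0$, no random events, and two actions:
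$$(T,y_0,y_1)=(1,-1,1)\qquad\text{or}\qquad(T,y_0,y_1)=(3,-1,-1).$$
Using the first action with probability $p$ is feasible exactly when $p\le1/2$, and gives the ratio $-1/(3-2p)$. Thus $\theta=-1/2$ and $\theta T^{max}-y_0^{min}=-1/2$.

Take any $B\ge d^2/2=1/2$, and run the exact algorithm with $C=0$ and $V=2B$. The printed bound then asserts that $\mathbb E\|\boldsymbol Q[R]\|=0$. However, on frame 0 the two actions give the values $-V$ and $-V/3$ in (6). The first is chosen, and $Z_1[1]=1$.

### E. Unbounded Queue Changes

The scheduling example in [1] uses Poisson arrivals, so its queue changes are bounded only in second moment. The argument for rate stability covers this case too. Suppose that $\boldsymbol Q[0]=\boldsymbol 0$, and that $\mathbb E\|\boldsymbol x[r]\|^2\le d^2$ and $\mathbb E\|\boldsymbol Q[r]\|^2\le2Fr$ for all $r$. Then (4) becomes
$$\|\boldsymbol Q[R]\|^2\le2R^{7/4}\sum_{r=1}^\infty\frac{\|\boldsymbol x[r-1]\|\,\|\boldsymbol Q[r]\|}{r^{7/4}}.$$
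By Cauchy–Schwarz, the $r$th numerator has mean at most $d\sqrt{2Fr}$. The series again has finite mean, so $\boldsymbol Q[R]/R\to\boldsymbol 0$ with probability 1.

## IV. Markov Implementation

The same steps prove the second theorem of [1]. Here $k[r]$ evolves according to the transition probabilities, and the controller tracks given targets $y_l^{*(k)}$, $T^{*(k)}$ and $P_{kj}^*$.

*Assumption 2:* Under some $(k,\omega)$-only policy, in every state $k$, the mean of $\hat y_l$ is at most $y_l^{*(k)}$ for $0\le l\le L$, the mean of $\hat T$ is $T^{*(k)}$, and the mean of $\hat P_{kj}$ is $P^*_{kj}$ for all $j$.

### A. Algorithm 2

Put $u_l[r]=y_l[r]-y_l^{*(k[r])}$ for $0\le l\le L$. Redefine $\boldsymbol x[r]$ to have the coordinates
$$u_1[r],\ldots,u_L[r],\qquad T[r]-T^{*(k[r])},\qquad q_{ij}[r]-1_{\{k[r]=i\}}P_{ij}^*\quad(1\le i,j\le K),$$
and let $d$ bound its norm. Update $\boldsymbol Q[r]$ as in (2), truncating only the first $L$ coordinates at zero. Then (3) and (5) remain valid. Let $D$ be any constant with $\mathbb E_r[\Delta[r]-\boldsymbol Q[r]\cdot\boldsymbol x[r]]\le D$ for all $r$, such as $D=d^2/2$.

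After seeing $k[r]$, $\omega[r]$ and $\boldsymbol Q[r]$, Algorithm 2 takes an action minimizing $Vu_0[r]+\boldsymbol Q[r]\cdot\boldsymbol x[r]$. As in [1], a minimizer is assumed to exist.

### B. Performance of Algorithm 2

*Theorem 2:* In the i.i.d. and bounded model, let Assumption 2 hold, and run Algorithm 2 with $\boldsymbol Q[0]=\boldsymbol 0$ and $V\ge0$. Then $V\overline u_0[R]\le D$ for every $R\ge1$. As $R\to\infty$, the first $L$ coordinates of $\overline{\boldsymbol x}[R]$ have nonpositive upper limits, and the others tend to zero. These limit statements also hold with probability 1 for the sample path averages.

*Proof:* The event $\omega[r]$ is independent of $(k[r],\boldsymbol Q[r])$. Conditional on this pair, the policy of Assumption 2 therefore gives $Vu_0[r]+\boldsymbol Q[r]\cdot\boldsymbol x[r]$ a nonpositive mean. The minimizing action does at least as well, so
$$\mathbb E[\Delta[r]+Vu_0[r]]\le D.\tag{11}$$
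Averaging over $0\le r<R$ gives $\mathbb E\|\boldsymbol Q[R]\|^2/(2R)\le D-V\overline u_0[R]$, which proves the first claim.

Since $u_0[r]$ is bounded, it also gives $\mathbb E\|\boldsymbol Q[R]\|=O(\sqrt R)$. Thus $\boldsymbol Q[R]/R\to\boldsymbol 0$ in mean and, by Lemma 1, with probability 1. The remaining claims follow because $\sum_{r<R}\boldsymbol x[r]\le\boldsymbol Q[R]$ coordinatewise, with equality beyond the first $L$ coordinates. □

In [1] the sums in this theorem start at $r=1$, and we read the limit in its inequality (40) as an upper limit, following its first footnote. The starting index does not affect the limits. The first claim also holds in that form: sum (11) over $1\le r<R$ and use $\frac12\mathbb E\|\boldsymbol Q[1]\|^2=\mathbb E[\Delta[0]]\le D$.
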